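# Greedy Search over Chordal Graphs: A Sharp Bound on Its Length and Optimality beyond Undirected Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill-climbing over chordal graphs, one line at a time, is known to stop at an inclusion-optimal structure when the target dependency model is that of an undirected graph. It was conjectured to do so for directed acyclic targets as well. We strengthen this result in two ways. For undirected targets on $n$ variables, every sequence of improving moves has length at most $(n-1)^2$, and this bound is attained. For all targets with the composition property, including all nonsingular Gaussian distributions and faithful Bayesian networks with hidden variables, we give a neighborhood of at most $n(n-1)/2$ graphs whose local optima are, for large samples, exactly the inclusion-optimal structures. One of them is reached in at most $n(n-1)$ moves. The neighborhood has to be changed: the conjecture fails on five variables, and the maximal number of lines altered by our moves, $n-2$, cannot be reduced.

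## 1 INTRODUCTION

Decomposable models are the graphical models whose structure is a chordal graph. Their likelihood has a closed form, and the effect of adding or removing a line can be computed locally [11]. For this reason, their structure is often learned by greedy search.

Auvray and Wehenkel [2] studied the search that moves within the inclusion boundary of the current graph, which consists of the chordal graphs differing from it by one line. They showed that, for a consistent and locally consistent score, every local optimum is inclusion-optimal if the target is represented exactly by an undirected graph (UG). They gave a counterexample with hidden variables, and conjectured that the result extends to targets represented by a directed acyclic graph (DAG). They did not bound the number of moves. Deshpande, Garofalakis and Jordan [6] showed how to carry out each move efficiently.

More is known about search over equivalence classes of DAGs. There, Chickering and Meek [5], building on [4], obtained inclusion-optimality for every target with the composition property, but the neighborhoods can be exponentially large. For decomposable models, Xiang, Wong and Cercone [14] showed that minimum entropy search learns an I-map when it may add several lines at once. They also showed that single-line search fails on pseudo-independent targets, such as parity distributions. These violate composition, so they do not settle the conjecture.

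In this paper, we first determine the exact worst-case length of the search of [2] for UG targets (Proposition 1), which leads to a finite-sample guarantee. We then extend inclusion-optimality from UG targets to all targets with the composition property (Proposition 3). This takes a larger neighborhood, which still has at most one member per pair of variables, and a property of the score that BIC and BDe possess for large samples. Finally, we disprove the conjecture of [2] and show that no neighborhood with smaller moves would do (Proposition 4).

Section 2 fixes the notation. Section 3 contains the positive results and Section 4 the counterexamples. Four auxiliary lemmas are proved in the appendix.

## 2 BACKGROUND

Let $V$ be a set of $n\ge2$ variables. Undirected edges are called lines. For a graph $G$, we write $G[W]$ for the subgraph induced by $W$, $G-W$ for the result of deleting the vertices in $W$, and $G+ab$ or $G-ab$ for the result of adding or removing the line $ab$. The set $ne_G(C)$ consists of the vertices outside $C$ with a neighbor in $C$, and

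$$S_G(a,b)=ne_G(a)\cap ne_G(b).$$

A set is *complete* if its vertices are pairwise adjacent. A vertex $v$ is *simplicial* if $ne_G(v)$ is complete. A graph is *chordal* if it has no chordless cycle of length four or more. We use three classical facts about a chordal graph $G$ (see [7, 11] and, for (F2), also [6, 9]).

- **(F1)** A minimal set separating two non-adjacent vertices is complete. If $G$ is not complete, it has two non-adjacent simplicial vertices. Hence any complete proper subset of the vertices misses a simplicial vertex.
- **(F2)** For non-adjacent $a,b$, the graph $G+ab$ is chordal if and only if $S_G(a,b)$ separates $a$ and $b$ in $G$. For adjacent $a,b$, the graph $G-ab$ is chordal if and only if $S_G(a,b)$ is complete.
- **(F3)** Every chordal supergraph of $G$ on the same vertices can be reached from $G$ by adding lines one at a time, through chordal graphs.

The target $I$ is a set of independence relations, and we write $A\perp B\mid C$ when the relation belongs to $I$. We always assume the semi-graphoid properties, which hold for every distribution [12]: symmetry, $A\perp\emptyset\mid C$, and

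$$A\perp B\cup D\mid C\iff A\perp B\mid C\ \text{ and }\ A\perp D\mid B\cup C .$$

The two forward implications are decomposition and weak union, and the backward one is contraction. The target is *compositional* if, in addition,

$$A\perp B\mid C\ \text{ and }\ A\perp D\mid C\ \Longrightarrow\ A\perp B\cup D\mid C .$$

This holds for nonsingular Gaussian distributions. It also holds for distributions faithful to a UG, a DAG or a chain graph, even with hidden and selection variables [5].

We denote by $I(G)$ the set of separation statements of $G$, or of d-separation statements if $G$ is a DAG. A graph $G$ on a subset of $V$ is an *I-map* if $I(G)\subseteq I$. Adding lines to an I-map gives an I-map. A chordal graph on $V$ is *inclusion-optimal* if it is an I-map and none of its proper chordal subgraphs on $V$ is one.

As in [2], a score on chordal graphs is *locally consistent* for $I$ if, whenever $G$ and $G+ab$ are distinct chordal graphs, $\mathrm{score}(G+ab)-\mathrm{score}(G)$ is negative when $a\perp b\mid S_G(a,b)$ and positive otherwise. A move is *improving* if it strictly raises the score. A *run* is a sequence of improving moves, and a *local optimum* is a graph with no improving move. Under local consistency, $G$ is a local optimum for the inclusion boundary exactly when

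- **(A)** $a\perp b\mid S_G(a,b)$ for every missing line $ab$ such that $G+ab$ is chordal, and
- **(R)** $a\not\perp b\mid S_G(a,b)$ for every line $ab$ such that $G-ab$ is chordal.

## 3 LENGTH AND OPTIMALITY OF GREEDY SEARCH

We first keep the setting of [2] and strengthen the conclusion. We then enlarge the class of targets.

### 3.1 A sharp bound for UG target dependency models

The third statement below is the theorem of [2]. We give a new proof of it, which needs only local consistency.

**Proposition 1.** *Let $I=I(U)$ for an undirected graph $U$, and let the score be locally consistent for $I$. Consider any run in the inclusion boundary neighborhood, started at any chordal graph.*

1. *A line that has been removed is never added again.*
2. *The run has at most $(n-1)^2$ moves.*
3. *If the run cannot be extended, its last graph is inclusion-optimal.*

*If $U$ is a path, some run started at the empty graph has exactly $(n-1)^2$ moves.*

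PROOF. Say that $G$ *covers* a pair $\{u,v\}$ if every path from $u$ to $v$ in $U$ has a subsequence that is a path from $u$ to $v$ in $G$. Pairs adjacent in $G$ are covered, and a covered pair stays covered when a line is added.

It also stays covered under an improving removal, say of $pq$. Let $\pi$ be a path from $u$ to $v$ in $U$, and let $\sigma$ be a subsequence of $\pi$ that is a path from $u$ to $v$ in $G$. There is something to prove only if $\sigma$ uses $pq$. Since the removal is improving, $S_G(p,q)$ separates $p$ and $q$ in $U$. Hence some $t\in S_G(p,q)$ lies on $\pi$ strictly between $p$ and $q$. Inserting $t$ between $p$ and $q$ in $\sigma$ gives a subsequence of $\pi$ that is a path in $G-pq$.

A pair that has once been adjacent is therefore covered for the rest of the run. Suppose that $G$ covers a non-adjacent pair $\{u,v\}$ and that $G+uv$ is chordal. By (F2), $S_G(u,v)$ meets every path from $u$ to $v$ in $G$, and hence every such path in $U$. Thus $u\perp v\mid S_G(u,v)$, and adding $uv$ is not improving. This proves the first statement.

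It follows that each pair is involved in at most one addition and one removal. A line of $U$ is never removed, and a line between two components of $U$ is never added. If $U$ has $k$ components, there are at least $n-k$ pairs of the first kind and $k-1$ of the second. The run thus has at most $n(n-1)-(n-1)=(n-1)^2$ moves.

For the third statement, let $G$ satisfy (A) and (R). Call a non-empty set $C$ a *branch* if $G[C]$ is connected and $ne_G(C)$ is complete. By Lemma 9, $C$ contains a vertex adjacent to all of $ne_G(C)$, which we call a *head*. We prove the following claim by induction on $|C|$.

> If $C$ is a branch and $S=ne_G(C)$, then $C$ is contained in a component $Z$ of $U-S$, and $ne_U(Z)=S$.

Let $v$ be a head of $C$, and let $Z$ be the component of $U-S$ containing $v$. Let $C_1,\dots,C_r$, with $r\geq 0$, be the components of $G[C\setminus\{v\}]$, and put $S_j=ne_G(C_j)$. We have $v\in S_j\subseteq S\cup\{v\}$, so $C_j$ is a smaller branch. Let $c_j$ be a head of $C_j$, and let $Z_j$ be the component of $U-S_j$ given by the induction hypothesis.

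For $s\in S\setminus S_j$, we have $S_G(c_j,s)=S_j$, and this set separates $c_j$ from $s$ in $G$. By (F2) and (A), $s\notin Z_j$. So $Z_j$ is disjoint from $S$. It is also connected in $U$ and contains a $U$-neighbor of $v$, whence $Z_j\subseteq Z$. This gives $C\subseteq Z$.

Now let $s\in S$. If $s$ belongs to some $S_j$, it has a $U$-neighbor in $Z_j\subseteq Z$. Otherwise $S_G(s,v)=S\setminus\{s\}$, which is complete. By (F2) and (R), $U$ then has a path from $v$ to $s$ avoiding $S\setminus\{s\}$, and the vertex before $s$ on this path is in $Z$. The claim follows.

Let $a,b$ be non-adjacent in $G$, and let $S$ be a minimal set separating them in $G$, possibly empty. The components $C_a\ni a$ and $C_b\ni b$ of $G-S$ have neighborhood $S$ by minimality, so they are branches by (F1). Their heads have $S$ as their set of common neighbors and are separated by it in $G$. By (A), the heads lie in different components of $U-S$. By the claim, so do $a$ and $b$, and $ab$ is not a line of $U$. Hence $G$ contains $U$ and is an I-map. By Lemma 8, it is inclusion-optimal.

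Finally, let $U$ be the path $v_1,\dots,v_n$. Starting at the empty graph, for $j=2,\dots,n$ add the lines $v_1v_j,\dots,v_{j-1}v_j$ in this order. All these graphs are chordal. When $v_iv_j$ is added, the common neighbors are $v_1,\dots,v_{i-1}$, which do not separate $v_i$ from $v_j$ in $U$. So $\binom n2$ improving moves lead to the complete graph. Any maximal continuation ends at the only inclusion-optimal graph, $U$, after $\binom n2-(n-1)$ removals. The total is $(n-1)^2$. ∎

Because runs are short, the score has to be right in only polynomially many comparisons. Fix an initial graph and an ordering of the pairs, and let the search always make the first improving move in this ordering. Call *ideal* the run that it performs with a locally consistent score.

**Corollary 2.** *Let the data be $N$ independent draws from a centered nonsingular Gaussian distribution with dependency model $I(U)$. Suppose that the graphs of the ideal run have no complete set larger than $\omega$. Suppose also that each partial correlation $\rho(a,b\mid S_G(a,b))$ it examines is zero or at least $\lambda\in(0,1)$ in absolute value. Score a graph by its maximized log-likelihood minus a penalty of $-\frac N2\log(1-\lambda^2/4)$ per line. There is an absolute constant $C$ such that, for $0<\eta<1$ and*

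$$N\ge\omega+C\lambda^{-2}\log(n/\eta),$$

*the search follows the ideal run, and so returns an inclusion-optimal graph, with probability at least $1-\eta$.*

PROOF. Adding $ab$ raises the log-likelihood by $-\frac N2\log(1-r^2)$, where $r$ is the sample partial correlation given $S=S_G(a,b)$ [11]. The comparison is therefore right if $|r-\rho|<\lambda/2$.

The statistic $r$ is distributed as the sample correlation, with known zero means, of $N-|S|\ge N-\omega$ standard bivariate normal draws with correlation $\rho$ [1]. If their three second moments are within $t\le 1/2$ of their expectations, then $|r-\rho|\le 2t/(1-t)\le4t$. Taking $t=\lambda/10$, Bernstein's inequality bounds the probability of error by $6e^{-c(N-\omega)\lambda^2}$, with $c>0$ absolute.

By Proposition 1, the ideal run makes at most $((n-1)^2+1)\binom n2\le n^4$ comparisons, and their list does not depend on the data. A union bound completes the proof. ∎

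### 3.2 Extension to compositional dependency models

The inclusion boundary offers no move for a missing line whose addition would destroy chordality. We supply one.

Let $a,b$ be non-adjacent in a chordal graph $G$. Repeatedly delete a vertex, other than $a$ and $b$, that is simplicial in the remaining graph, until there is none. Let $W_G(a,b)$ be the set that remains. The *fan move* replaces $G$ by the graph $G^{ab}$ obtained by joining $a$ to every other vertex of $W_G(a,b)$. By Lemma 10, $G^{ab}$ is well defined and chordal, and it equals $G+ab$ whenever that graph is chordal. The set $W_G(a,b)$ is the convex hull of $\{a,b\}$ in the sense of Farber and Jamison [8]. The idea of restoring chordality by adding lines at one endpoint is due to Berry, Heggernes and Villanger [3].

Fix any ordering of $V$. The *extended boundary* of $G$ consists of the chordal graphs $G-ab$ and of the graphs $G^{ab}$ for non-adjacent $a<b$. It contains the inclusion boundary and has at most $\binom n2$ members.

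All the lines added by a fan move meet $a$, so the size of the largest complete set grows by at most one, as it does for a single addition. For $n\ge3$, at most $n-2$ lines are added: either $a$ already has a neighbor, or $G+ab$ is chordal.

Local consistency does not determine the effect of a move that adds several lines. We call a locally consistent score *cumulatively consistent* if $\mathrm{score}(H)>\mathrm{score}(G)$ whenever $H$ is reached from $G$ by single additions, through chordal graphs, of which at least one is improving.

For a fixed positive discrete or nonsingular Gaussian distribution, BIC has this property with probability tending to one as $N\to\infty$. Indeed, it is locally consistent with such probability [2, 4]. Moreover, the gain from adding $ab$, divided by $N$, converges to the conditional mutual information of $a$ and $b$ given $S_G(a,b)$. This limit is non-negative, and it is positive in case of dependence. It remains to sum along the additions and to note that there are finitely many sequences of additions. The same argument applies to BDe, which differs from BIC by a term bounded in probability [4, 10].

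We can now state the general result.

**Proposition 3.** *Let $I$ be compositional and let the score be cumulatively consistent for $I$.*

1. *The local optima for the extended boundary are exactly the inclusion-optimal graphs.*
2. *From any chordal graph, make improving fan moves in any order until there is none, and then improving removals in any order until there is none. This takes at most $n(n-1)$ moves and ends at an inclusion-optimal graph.*

PROOF. The main step is to show that a chordal graph $G$ that is not an I-map has an improving fan move. Delete simplicial vertices one at a time, as long as this can be done without obtaining an I-map. Let $F=G[W]$ be the result. Then $F$ is not an I-map, but $F-v$ is one for every simplicial vertex $v$ of $F$.

Let $v$ be simplicial in $F$. Put $Y=ne_F(v)$ and $R=W\setminus(Y\cup\{v\})$. Lemma 7 gives $v\not\perp R\mid Y$. By composition, $v\not\perp u\mid Y$ for some $u\in R$. If $R$ contained a simplicial vertex $w\ne u$ of $F$, the I-map $F-w$ would encode $v\perp u\mid Y$. We conclude:

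> $(*)$ A simplicial vertex $v$ of $F$ is non-adjacent to at most one other simplicial vertex $u$, and for such a vertex $v\not\perp u\mid ne_F(v)$.

Complete graphs are I-maps, so by (F1) the graph $F$ has two non-adjacent simplicial vertices $a<b$. A third simplicial vertex could not be adjacent to both, which would contradict $(*)$. Therefore $W=W_G(a,b)$.

Let $H=G^{ab}$. No vertex outside $W$ is adjacent to both $a$ and $b$, because it was simplicial when it was deleted. Hence $S_H(a,b)=ne_F(b)$, which is complete. By (F2), $H-ab$ is chordal, and it contains $G$. By (F3), $H$ can be reached from $G$ by single additions, the last of which adds $ab$. That addition is improving by $(*)$. Cumulative consistency gives $\mathrm{score}(H)>\mathrm{score}(G)$, which completes the main step.

A local optimum is thus an I-map. It satisfies (R), so it is inclusion-optimal by Lemma 8. Conversely, let $G$ be inclusion-optimal. No removal is improving, by Lemma 8. By (F3), a fan move splits into single additions to I-maps. Each of them lowers the score, by (F2) and local consistency. So $G$ is a local optimum.

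In the second statement, the first phase ends at an I-map, by the main step. By Lemma 8, the second phase stays among I-maps and ends at an inclusion-optimal graph. The number of lines is strictly monotone in each phase, so each has at most $\binom n2$ moves. ∎

The search uses $O(n^4)$ score comparisons and may start at the empty graph. Composition cannot simply be dropped. For three variables that are pairwise but not mutually independent, the empty graph is a local optimum (compare [14]).

## 4 COUNTEREXAMPLES AND LOWER BOUNDS

### 4.1 Small moves fail for DAG target dependency models

The following construction elaborates on the hidden-variable example of [2]. For $n\ge5$ and $m=n-3$, let $D_n$ be the DAG with arrows

$$h\to z\leftarrow s_1\to s_2\to\cdots\to s_m\to c\leftarrow h .$$

Let $L$ be the undirected path $h,z,s_1,\dots,s_m,c$, and let $G_n=L+hs_1$. This graph is chordal. It is not an I-map for $I(D_n)$, since it lacks the line $hc$.

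**Proposition 4.** *Let $n\ge5$.*

1. *For every score that is locally consistent for $I(D_n)$, the graph $G_n$ is a local optimum for the inclusion boundary.*
2. *There is a non-empty open set of Gaussian parameters on $D_n$, almost all of which give a faithful distribution with the following property. With probability tending to one, $G_n$ has a higher BIC than every other chordal graph differing from it in at most $n-4$ lines, and steepest ascent in the inclusion boundary, started at the empty graph, returns $G_n$.*

PROOF. Condition (R) holds, because the lines of $L$ join vertices adjacent in $D_n$, and $h\not\perp s_1\mid z$. To obtain (A), we show more generally that every chordal $H\supsetneq G_n$ with at most $m-1=n-4$ new lines has a lower score than $G_n$.

Suppose that $H$ contains $ch$ or $cz$. This line closes a cycle of length $m+2$ through $s_1,\dots,s_m$ that has no chord in $G_n$. In a chordal graph such a cycle has at least $m-1$ chords, so $H$ would have at least $m$ new lines. Hence every complete set of $H$ lies in $V\setminus\{c\}$ or in $V\setminus\{h,z\}$.

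The graph $G_n-c$ is an I-map, since it is the moral graph of the ancestral set $V\setminus\{c\}$. The path $G_n-\{h,z\}$ is also an I-map. It is directed in $D_n$, and the only other route between two of its vertices is blocked at the childless collider $z$.

Now go from $G_n$ to $H$ by single additions. When $uv$ is added, the set $S$ of common neighbors separates $u$ and $v$ in the current graph, and hence in $G_n$. The set $S\cup\{u,v\}$ is complete in $H$, so it lies within one of the two I-maps above. Therefore $u\perp v\mid S$, and every addition lowers the score. This proves the first statement.

For the second, let $P_\delta$ have unit noise variances, coefficient $0$ on $h\to c$, and coefficient $\delta>0$ on all other arrows. The non-zero off-diagonal entries of its concentration matrix correspond exactly to the lines of $G_n$. Its covariance matrix is $\mathrm{Id}+\delta A+O(\delta^2)$, where $A$ is the adjacency matrix of $L$. So every partial correlation of a pair $u,v$ equals $\delta A_{uv}+O(\delta^2)$.

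Let $KL(P,H)$ be the least Kullback–Leibler divergence from $P$ to the Gaussian model of a chordal graph $H$. It is a linear combination of logarithms of principal minors of the covariance matrix, and hence continuous in $P$. For a small fixed $\delta$, the distribution $P=P_\delta$ satisfies:

- (i) every partial correlation of a pair adjacent in $L$ exceeds, in absolute value, every partial correlation of a pair not adjacent in $L$;
- (ii) $KL(P,H)>KL(P,G_n)$ for every chordal $H$ that does not contain $G_n$.

These finitely many strict inequalities persist on an open set of parameters. Almost all parameters give a distribution faithful to $D_n$ [13]. Fix such a $P$ in the open set.

The difference $(\mathrm{BIC}(G_n)-\mathrm{BIC}(H))/N$ converges to $KL(P,H)-KL(P,G_n)$. Thus (ii) disposes of the graphs that do not contain $G_n$. Those that contain it were treated above.

Lastly, the gain from an addition, divided by $N$, tends to $-\frac12\log(1-\rho^2)$, where $\rho$ is the relevant partial correlation. For a removal, the limit is at most zero. A missing line of $L$ can always be added to a subgraph of $L$, so by (i) the first $n-1$ moves of steepest ascent build $L$. At $L$, no removal is improving, and the possible additions join vertices at distance two. All these pairs except $\{h,s_1\}$ are d-separated by the vertex between them. The search therefore moves to $G_n$ and stops. ∎

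The case $n=5$ disproves the conjecture of [2].

Now hide $h$, which leaves $n'=m+2\ge4$ variables, and consider the path $L-h$. It is not an I-map, because $z\not\perp c\mid s_1$. It becomes one when $z$ or $c$ is deleted, and it is the concentration graph of the marginal of $P_\delta$. The same proof then shows that, for a suitable $P$, it beats every other chordal graph within $m-1=n'-3$ changes of lines. So any neighborhood for which Proposition 3 holds on $n'$ variables must contain moves that change at least $n'-2$ lines. Fan moves meet this bound exactly.

### 4.2 The role of the UG hypothesis

The failure of single-line search is not peculiar to $D_n$. It can be produced from any Gaussian target outside the scope of Proposition 1.

**Proposition 5.** *Let $P$ be a nonsingular Gaussian distribution whose dependency model is not that of an undirected graph. There are variables $x,y,c$ and a set $K$ with the following property. If $x',y',c'$ are obtained from $x,y,c$ by adding independent standard Gaussian noise, then the distribution of these six variables given $K$ has a chordal graph that satisfies (A) and (R) but is not an I-map.*

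PROOF. We first find $x,y,c,K$ with $x\perp y\mid K$ and $x\not\perp y\mid K\cup\{c\}$. Suppose there are none. The concentration graph $U$ of $P$ is an I-map [11]. If a set $K$ does not separate $x$ and $y$ in $U$, take a shortest path $\pi$ between them avoiding $K$. Given $V\setminus\pi$, the variables on $\pi$ have a tridiagonal concentration matrix with non-zero entries next to the diagonal. The corner entry of its inverse is then non-zero. Thus $x\not\perp y\mid V\setminus\pi$, and our supposition gives $x\not\perp y\mid K$. Hence the dependency model of $P$ is $I(U)$, a contradiction.

From now on, condition on $K$. Then $(x,x')$ is independent of $(y,y')$. Since $x\not\perp y\mid c$, the variable $c$ is correlated with both $x$ and $y$. Let $G$ join the variables that are at most two places apart in the sequence

$$c,\ x,\ y',\ x',\ y,\ c' .$$

This graph is chordal. The lines that can be added join variables three places apart, so (A) reads

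$$c\perp x'\mid\{x,y'\},\qquad x\perp y\mid\{y',x'\},\qquad y'\perp c'\mid\{x',y\}.$$

All three relations hold. The removable lines are $cx$, $cy'$, $xx'$, $y'y$, $x'c'$ and $yc'$. In each case the endpoints are correlated, and their only common neighbor is independent of one of them. So (R) holds. But $G$ encodes $c\perp c'\mid\{x,y'\}$, which is false. ∎

Applied to $x\to c\leftarrow y$, this shows that the conjecture fails even for a polytree with a single v-structure. The bound on the length of runs also fails for DAG targets, so the order of the moves in Proposition 3 cannot be left entirely free.

**Proposition 6.** *For every $m\geq1$, there is a DAG on $5m+1$ vertices for which every locally consistent score admits a run of at least $2^m$ single-line moves.*

PROOF. Take vertices $h_0,\dots,h_m$ and, for $1\le i\le m$ and $e\in\{0,1\}$, the arrows

$$h_{i-1}\to p_i^e\to c_i^e\leftarrow h_i .$$

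The vertices with subscript $i$ form level $i$. We use the chordal graphs in which $V\setminus\{h_0\}$ is complete and $h_0$ has neighborhood $X$. Inserting $v$ into $X$ is improving when $h_0\not\perp v\mid X$. Removing it is improving when $h_0\perp v\mid X\setminus\{v\}$. No $h_i$ will enter $X$.

Call level $j$ *open* if $c_j^e\in X$ and $p_j^e\notin X$ for some $e$. Suppose that levels $1,\dots,i-1$ are open and that $X$ has no vertex of level $i$ or above. Define a procedure $R_i$ as follows, with $R_{m+1}$ doing nothing.

1. Insert $c_i^0$ and perform $R_{i+1}$.
2. Insert $p_i^0$.
3. Remove $c_i^0$ and all vertices of $X$ above level $i$, one at a time.
4. Insert $c_i^1$ and perform $R_{i+1}$.

The open levels provide an active path from $h_0$ to $h_{i-1}$, which extends to the inserted vertex. So the insertions are improving. In step 3, every path from $h_0$ to a removed vertex is blocked, either at $p_i^0\in X$ or at the childless collider $c_i^1\notin X$. So the removals are improving too. Since $R_i$ calls $R_{i+1}$ twice, $R_1$ started at $X=\emptyset$ makes at least $2^m$ moves. ∎

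## 5 CONCLUSION

For UG targets, single-line search over chordal graphs reaches an inclusion-optimal structure within $(n-1)^2$ moves, however the improving moves are chosen. For DAG targets, it can stop at a graph that is not an I-map, and its runs can be exponentially long. Fan moves, followed by removals, restore both optimality and a quadratic bound for all compositional targets, and their maximal size is the least possible.

These results count moves and do not limit the size of the complete sets met along the way. That size enters Corollary 2 and governs the cost of scoring discrete models. Bounding it for steepest ascent remains open, as does the length of steepest ascent for DAG targets.

## APPENDIX

These lemmas are standard in substance. We prove them in the form used above.

**Lemma 7.** *Let $v$ be simplicial in a graph $G$ with vertex set $W$, and let $Y=ne_G(v)$. Then $G$ is an I-map if and only if $G-v$ is an I-map and $v\perp W\setminus(Y\cup\{v\})\mid Y$.*

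PROOF. A path through $v$ can be shortened to avoid $v$, so every separation in $G-v$ holds in $G$. Also, $Y$ separates $v$ from the other vertices. This gives necessity.

For sufficiency, let $C$ separate $A$ and $B$ in $G$. By decomposition, we may enlarge $A$ and $B$ so that $A\cup B\cup C=W$. The complete set $Y\cup\{v\}$ cannot meet both $A$ and $B$, so assume that it misses $B$. The I-map $G-v$ gives $A\setminus\{v\}\perp B\mid C\setminus\{v\}$. Weak union gives $v\perp B\mid(A\cup C)\setminus\{v\}$. By contraction, $A\cup\{v\}\perp B\mid C\setminus\{v\}$. This is the desired relation if $v\in A$, and implies it by weak union if $v\in C$. ∎

**Lemma 8.** *Let $G$ be a chordal I-map. If $ab$ is a line and $G-ab$ is chordal, then $G-ab$ is an I-map if and only if $a\perp b\mid S_G(a,b)$. A chordal I-map on $V$ is inclusion-optimal if and only if it satisfies (R).*

PROOF. By (F2), $S=S_G(a,b)$ separates $a$ and $b$ in $G-ab$, which gives necessity. For sufficiency, use induction on the number of vertices. The set $Q=S\cup\{a,b\}$ is complete in $G$. If it contains every vertex, then $a\perp b\mid S$ is, up to symmetry, the only non-trivial relation encoded by $G-ab$.

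Otherwise, (F1) gives a simplicial vertex $v\notin Q$ of $G$. It is not adjacent to both $a$ and $b$, so it is simplicial in $G-ab$, with the same neighbors. By Lemma 7, $G-v$ is an I-map. By induction, so is $(G-v)-ab$. By Lemma 7 again, so is $G-ab$.

If a proper chordal subgraph of $G$ is an I-map, then by (F3) some chordal graph $G-ab$ contains it and is an I-map. The last statement follows. ∎

**Lemma 9.** *Let $G$ be chordal, let $G[C]$ be non-empty and connected, and let $S$ be a complete subset of $ne_G(C)$. Some vertex of $C$ is adjacent to all of $S$.*

PROOF. This is clear if $|C|=1$. Otherwise, by (F1), $G[C\cup S]$ has a simplicial vertex $u\in C$. It has a neighbor in $C$, which is adjacent to all its other neighbors in $C\cup S$. So $C\setminus\{u\}$ is connected, and each vertex of $S$ has a neighbor in it. We conclude by induction. ∎

**Lemma 10.** *Let $a,b$ be non-adjacent in a chordal graph $G$. The set $W_G(a,b)$ does not depend on the order of the deletions. The graph $G^{ab}$ is chordal, and it equals $G+ab$ if $G+ab$ is chordal.*

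PROOF. Let $W$ and $W'$ be the outcomes of two sequences of deletions. If the second deletes a vertex of $W$, the first such vertex is simplicial in $G[W]$ and differs from $a$ and $b$, which is impossible. So $W\subseteq W'$, and $W=W'$ by symmetry.

The graph $G^{ab}[W]$ consists of the chordal graph $G[W\setminus\{a\}]$ and a vertex adjacent to all others, so it is chordal. Put back the deleted vertices in reverse order. Each is simplicial when it is put back, so $G^{ab}$ is chordal.

Suppose that $G+ab$ is chordal. By (F2), $Q=S_G(a,b)\cup\{a,b\}$ is complete in it. By (F1), the vertices outside $Q$ can be deleted from $G+ab$ one at a time, each being simplicial at its turn. None is adjacent to both $a$ and $b$, so the same deletions are valid in $G$. Hence $W\subseteq Q$, and $ab$ is the only new line of $G^{ab}$. ∎
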